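\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{The Value of Hybrid Feedback in Panoramic Scene Delivery:\\ $T^{1/3}$ Pose Reports Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge server that streams an interactive panoramic scene sends, in each frame, a rectangle around the predicted viewport. The frame succeeds if the rectangle covers the actual viewport and is small enough for the wireless channel. Wu, Steiger, Li, and Srikant observed that the head pose reveals the coverage outcome of every rectangle, and showed that this full information lowers the constant in the logarithmic regret. We determine how much this information is worth in the worst case, and how much of it is needed. Suppose that the server sees the two outcome bits of its own rectangle in each of $T$ frames, but sees the pose in only $M$ frames. On a fine grid of rectangles, we prove that the minimax regret is $T^{2/3}+\min\{T^{3/4},T/M\}$ up to logarithmic factors. Thus hybrid feedback improves the regret exponent from $3/4$ to $2/3$ and no further. The first $T^{1/4}$ pose reports give none of this improvement, and $T^{1/3}$ reports give all of it. We also determine the trade-off when the channel statistics are known. The matching algorithm uses a few reports to decide which rectangles to test and an independent batch of reports to remove the bias of its estimates.
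\end{abstract}

\section{Introduction}

Wireless virtual reality headsets rely on an edge server to render the scene around the user. The whole panorama is too large to deliver within one frame, so the server predicts the viewing direction and sends a rectangular \emph{portion} around it. A larger portion tolerates a larger prediction error but is less likely to arrive in time. Since the statistics of the head motion and of the channel are unknown, the best portion has to be learned online.

Three feedback models have been studied for this task. Under 1/B feedback, the server learns only whether the frame succeeded. Under 2/B/B feedback \cite{chen,gupta}, it learns separately whether its portion covered the viewport and whether it was delivered. Wu et al.\ \cite{wu} introduced 2/F/B feedback, in which the server uses the head pose to compute the coverage outcome of every portion. They found the optimal coefficient of $\log T$ in the regret and attained it with an algorithm called AdaPort. In their regime the instance is fixed and $T\to\infty$, and all three models admit logarithmic regret.

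Portions, however, are rectangles whose width and height can be tuned finely. There can then be more portions than frames, and learning must rely on geometry: coverage increases with each side, and delivery becomes harder as the area grows. We ask how far full information can reduce the regret in this regime, and how often it must be supplied. To answer both questions, we let the server see the head pose in at most $M$ frames. The cases $M=0$ and $M=T$ are 2/B/B and 2/F/B. Our contributions are the following.

\begin{enumerate}
\item We prove a regret lower bound for every budget $M$ (Theorem~\ref{thm:lower}). Its exponents are shown in Table~\ref{tab:rates}. The bound $\min\{T^{3/4},T/M\}$ holds even for a known, deterministic channel.
\item We design \emph{Sparse-Report Portion Selection (SparsePort)}, whose regret is $\widetilde O(T^{2/3}+T/M)$ on every finite set of rectangles, regardless of its size (Theorem~\ref{thm:upper}). A $T^{-2/3}$ fraction of the poses therefore gives the same exponent as all of them.
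\item We determine the 2/B/B minimax regret on a fine grid of $N$ portions up to a constant factor. It is $\Theta(\min\{T,T^{3/4}\log^{1/4}N\})$ (Theorems~\ref{thm:lower} and~\ref{thm:bandit}).
\item We show that on the same grid AdaPort, and every 1/B policy, can incur linear regret. We also show that reports and coverage bits must be combined (Proposition~\ref{prop:base}). With $T^{1/3}$ reports, ignoring the bits costs $\Omega(T^{5/6})$ and ignoring the reports costs $\Omega(T^{3/4})$, while using both gives $\widetilde O(T^{2/3})$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Exponent of $T$ in the minimax regret with $M=T^\mu$ pose reports, on a fine grid of size polynomial in $T$.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
 & $0\le\mu\le 1/4$ & $1/4\le\mu\le1/3$ & $1/3\le\mu\le1$\\
\midrule
unknown channel & $3/4$ & $1-\mu$ & $2/3$\\
known channel & $3/4$ & $1-\mu$ & $(3-\mu)/4$\\
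\bottomrule
\end{tabular}
\end{table}

\emph{Note on Notation}: We write $[K]=\{1,\dots,K\}$. Inequalities between points of $\mathbb R^2$ are coordinatewise, and $\vee$ is the coordinatewise maximum. The KL divergence between Bernoulli distributions is $d(p,q)$. Logarithms are natural unless a base is shown. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\widetilde O$ also hides logarithmic factors.

\section{Related Work}

\subsection{Interactive Panoramic Scene Delivery}
Chen et al.\ \cite{chen} and Gupta et al.\ \cite{gupta} developed Thompson sampling and KL-UCB algorithms for 2/B/B feedback, and Wu et al.\ \cite{wu} treated 2/F/B feedback. In the model of \cite{wu}, the transmission rates of different portions are unrelated. Wu et al.\ remark that delivery is in fact monotone in the portion size, but their analysis does not use this. We keep their assumptions of stationarity and of independence between head motion and channel, and add this monotonicity.

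\subsection{Feedback Models in Online Learning}
A budget on full observations appears in label-efficient prediction \cite{label}, where the regret is of order $T\sqrt{\log N/M}$ and the remaining rounds give no feedback. Seldin et al.\ \cite{seldin} let a bandit learner buy additional observations. Neither work uses geometric structure among the actions.

The coverage probability of a rectangle is a value of a bivariate distribution function, so the closest results are those of Castiglioni, Lunghi, and Marchesi. In \cite{clm1}, they use adaptive bisection and dyadic decompositions to estimate such a function uniformly on a grid from $\widetilde O(\epsilon^{-3})$ one-bit queries. This gives regret $\widetilde O(T^{3/4})$ for maximizing its product with a known function. In \cite{clm2}, they obtain $\widetilde O(T^{7/10})$ when the known function is Lipschitz, against a lower bound of $\Omega(T^{2/3})$. They also note that $\widetilde O(T^{2/3})$ would follow from an equally efficient estimator whose queries stay inside an arbitrary subset of the grid, which they were unable to construct. Our Lemma~\ref{lem:alpha} provides one, given only $\widetilde O(1/\epsilon)$ full samples. Our $T^{3/4}$ lower bound uses a step function and does not settle their Lipschitz problem.

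Several of our tools have precedents. Our $T^{2/3}$ lower bound adapts the equal-revenue construction of Kleinberg and Leighton \cite{kl}; see Zuo \cite{zuo} for a related bound with two monotone signals. Lower bounds of order $T^{3/4}$ based on many costly tests are known for the gain from trade \cite{smoothed,cjlz}, where the learner does not observe its reward. Here the reward is observed, and we force the costly tests by hiding the candidates among many portions. Sampling by maximum variance, combined with elimination in batches, comes from kernel bandits \cite{vakili,li}. To our knowledge, the trade-off in Table~\ref{tab:rates} and the two-batch estimator behind it are new.

\section{System Model}

A portion is a rectangle $s=(s_1,s_2)$ centered on the predicted viewport, with width $s_1$, height $s_2$, and area $|s|=s_1s_2$. The server chooses from a finite \emph{catalog} of $N$ portions. In timeslot $t$, the \emph{demand} $D(t)\in\mathbb R_+^2$ is the smallest centered rectangle that contains the actual viewport. The \emph{capacity} $C(t)\ge0$ is the largest area that the channel can deliver. The prediction outcome, transmission outcome, and reward of portion $s$ are
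\[
X_s(t)=\id\{D(t)\le s\},\qquad Y_s(t)=\id\{|s|\le C(t)\},\qquad Z_s(t)=X_s(t)Y_s(t).
\]
The demands are i.i.d., the capacities are i.i.d., and the two sequences are independent. An \emph{instance} is a pair of laws for $D$ and $C$. Put $\alpha_s=\bE X_s(t)$ and $\beta_s=\bE Y_s(t)$, and let $s^*$ be any maximizer of $\alpha_s\beta_s$. A policy that sends $s(t)$ in timeslot $t$ has regret
\[
R(T)=\sum_{t=1}^T\bE\bigl[\alpha_{s^*}\beta_{s^*}-\alpha_{s(t)}\beta_{s(t)}\bigr].
\]

\subsection{Online Learning with a Budget of Pose Reports}
The server knows $T$ and a budget $M\in\{0,\dots,T\}$. Timeslot $t$ has three steps.
\begin{enumerate}
\item The server selects $s(t)$ and decides whether to request a pose report. It may make at most $M$ requests in total.
\item It observes the bits $X_{s(t)}(t)$ and $Y_{s(t)}(t)$.
\item If it requested a report, it also observes $D(t)$, and hence $X_s(t)$ for every $s$.
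\end{enumerate}

\subsection{Comparison with 1/B, 2/B/B, and 2/F/B Feedback}
The budgets $M=0$ and $M=T$ give 2/B/B and 2/F/B feedback. Under 1/B feedback only $Z_{s(t)}(t)$ is observed. We compare these models on the grid
\[
\cG_n=\{n,n+1,\dots,2n\}^2,\qquad N=(n+1)^2,
\]
in which each side grows from that of the viewport to twice that length in $n$ steps. Let $R^*(T,M)$ be the minimax regret on $\cG_n$, that is, the infimum over policies of the supremum of $R(T)$ over instances. Let $R^*_{\rm kn}(T,M)\le R^*(T,M)$ be the same quantity when the policy is told the law of $C$.

\subsection{Discussion and Limitation}
In \cite{wu}, the transmission outcomes of different portions are independent. Only one of them is observed per timeslot, so the feedback depends on their joint law only through $(\beta_s)$. Our channel assumption therefore amounts to requiring that $\beta_s$ be a nonincreasing function of the area.

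Our results concern worst-case regret on large catalogs. They are consistent with the fixed-instance optimality of AdaPort and make no prediction for the four-portion testbed of \cite{wu}. The budget limits the poses available to the \emph{learner}, and we take the viewport predictor as given (it could, for example, run on the headset). We report no experiments and do not optimize constants.

\section{Algorithm Design}

SparsePort works in epochs. In each epoch it estimates $\alpha_s$ and $\beta_s$ on a set $\cA$ of active portions, sending only active portions, and then discards the inferior ones. Set
\[
h=\lceil\log_2(4T+1)\rceil,\qquad L=(h+1)^2,\qquad \ell=\log(500T^4).
\]

The algorithm first shrinks the catalog. It collects $m_0=\lfloor\min\{M/2,\sqrt T\}\rfloor$ reports, groups the portions according to which of these reports they cover, and keeps one portion of least area from each group. The group of a portion is determined by how many reports fit its width and how many fit its height. The resulting set $\cA_1$ therefore has at most $(m_0+1)^2\le4T$ portions.

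\subsection{Prediction Rate Estimate}\label{sec:alpha}
We begin by writing coverage as a sparse inner product. On each axis, replace a coordinate $x$ by its rank, defined as one plus the number of distinct coordinates of $\cA_1$ on that axis that are strictly below $x$. Ranks lie in $[2^h]$, and they preserve the relation $D\le s$ for $s\in\cA_1$.

A \emph{box} is a product of two dyadic intervals of $[2^h]$. There are fewer than $400T^2$ boxes, and each point lies in exactly $L$ of them. Let $\phi(D)$ be the indicator vector of the boxes that contain the rank of $D$. The set of ranks covered by $s$ is a disjoint union of at most $L$ boxes, whose indicator vector we call $u_s$. With $\theta=\bE\phi(D)$,
\begin{equation}\label{eq:linear}
\id\{D\le s\}=\langle u_s,\phi(D)\rangle,\qquad \alpha_s=\langle u_s,\theta\rangle .
\end{equation}

Given $\cA\subseteq\cA_1$ and integers $m,k\ge1$, collect two batches of $m$ reports while sending any active portion. Let $\bar\phi^{(1)}$ and $\bar\phi^{(2)}$ be the two batch averages of $\phi(D)$. The first batch defines a weight for each box $B$ and a diagonal matrix:
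\[
w_B=2\bar\phi^{(1)}_B+8\ell/m,\qquad V_0=\operatorname{diag}(m/w_B).
\]
For $j=1,\dots,k$, send
\begin{equation}\label{eq:design}
s^j\in\operatorname*{arg\,max}_{s\in\cA}\,u_s^\top V_{j-1}^{-1}u_s,\qquad\text{and set}\quad V_j=V_{j-1}+u_{s^j}u_{s^j}^\top ,
\end{equation}
breaking ties by a fixed rule. Let $x_j$ be the coverage bit observed for $s^j$. The estimate is
\begin{equation}\label{eq:est}
\hat\alpha_s=u_s^\top V_k^{-1}\Bigl(V_0\bar\phi^{(2)}+\sum_{j=1}^k x_ju_{s^j}\Bigr),
\end{equation}
clipped to $[0,1]$.

\subsection{Transmission Rate Estimate}\label{sec:beta}
If the channel is known, take $\hat\beta_s=\beta_s$. Otherwise put $\zeta=(4h\ell/k)^{1/3}$ and sort $\cA$ by increasing area. To \emph{measure} a portion, send it $\lceil\ell/\zeta^2\rceil$ times and let $\hat\beta_s$ be its average transmission outcome.

Measure both ends of the sorted list, and then process the list recursively. If an interval has an interior element and its left estimate exceeds its right estimate by more than $3\zeta$, measure its midpoint and recurse on the two halves, which share that midpoint. Otherwise give all its interior elements the left estimate. If $\zeta>1$, or if the procedure is about to exceed $k$ timeslots, stop and output $\hat\beta\equiv0$.

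Algorithm~\ref{alg:sparse} combines the two estimates. There, $\iota=0$ if the channel is known and $\iota=1$ otherwise. Its running time is polynomial in $N$ and $T$.

\begin{algorithm}[ht]
\caption{Sparse-Report Portion Selection (SparsePort)}\label{alg:sparse}
\begin{algorithmic}[1]
\STATE Set $\bar m=\lfloor M/(4h)\rfloor$. If $\bar m=0$, send any portion in every timeslot and stop.
\STATE Collect $m_0$ reports and form $\cA_1$.
\FOR{$r=1,2,\dots$, until $T$ timeslots have elapsed}
\STATE Set $k_r=2^r$, $m_r=\min\{k_r,\bar m\}$, and $\epsilon_r=12L\ell\,\bigl((m_rk_r)^{-1/4}+m_r^{-1}+\iota k_r^{-1/3}\bigr)$.
\STATE Compute $\hat\alpha$ and $\hat\beta$ from fresh timeslots, with $(\cA,m,k)=(\cA_r,m_r,k_r)$.
\STATE Set $\cA_{r+1}=\{s\in\cA_r:\hat\alpha_s\hat\beta_s\ge\max_{s'\in\cA_r}\hat\alpha_{s'}\hat\beta_{s'}-2\epsilon_r\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

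We first give the lower bounds and then show that they are attained.

\subsection{Regret Lower Bound with $M$ Pose Reports}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $T_0$ with the following property. Let $n\ge T\ge T_0$ and $0\le M\le T$, and put
\[
\Psi=\min\Bigl\{T^{3/4}\log^{1/4}n,\ \frac{T}{M+1}\Bigr\}.
\]
Then
\[
R^*(T,M)\ge c\,\bigl(\Psi+T^{2/3}\bigr),\qquad
R^*_{\rm kn}(T,M)\ge c\,\Bigl(\Psi+\frac{T^{3/4}}{(M+1)^{1/4}}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For the term $\Psi$, we fix the capacity and hide $K$ demand atoms, each of mass $1/(2K)$, just outside the deliverable region. One of them may instead lie just inside, and missing it costs order $T/K$. To find out, the server has to locate most of the atoms. A report locates at most one, and deliverable portions reveal nothing about atoms outside the region. So when $K$ is much larger than $M$, the server must run $K$ noisy binary searches with undeliverable portions, at a total cost of order $K^3\log n$.

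The next result, proved in Appendix~\ref{app:base}, covers weaker feedback, AdaPort, and other catalogs.

\begin{proposition}\label{prop:base}
Let $n\ge T\ge T_0$.
\begin{enumerate}
\item[(i)] Every 1/B policy has worst-case regret $\Omega(T)$ on $\cG_n$.
\item[(ii)] AdaPort, given all $T$ reports, has regret at least $T-2$ on some instance on $\cG_n$.
\item[(iii)] Every policy that uses only its $M$ reports and the transmission bits has worst-case regret $\Omega(T/\sqrt{M+1})$ on $\cG_n$.
\item[(iv)] On some catalog contained in $\cG_n$, every policy with $M$ reports has worst-case regret $\Omega(T/(M+1))$.
\end{enumerate}
\end{proposition}

\subsection{Regret Upper Bound of SparsePort}

\begin{theorem}[Upper bound]\label{thm:upper}
For every catalog, every instance, $T\ge2$, and $0\le M\le T$, SparsePort requests at most $M$ reports and satisfies
\[
R(T)\le O(\log^4T)\cdot
\begin{cases}
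\dfrac{T}{M+1}+T^{2/3}&\text{if the channel is unknown,}\\[2ex]
\dfrac{T}{M+1}+\dfrac{T^{3/4}}{(M+1)^{1/4}}&\text{if the channel is known.}
\end{cases}
\]
\end{theorem}

The proof uses two lemmas, which are established in Appendix~\ref{app:lemmas}. Both hold conditionally on the history before the estimate is started, for any nonempty $\cA\subseteq\cA_1$ determined by that history.

\begin{lemma}\label{lem:alpha}
With probability at least $1-T^{-2}$, the estimate of Section~\ref{sec:alpha} satisfies
\[
\max_{s\in\cA}|\hat\alpha_s-\alpha_s|\le12L\ell\,\bigl((mk)^{-1/4}+m^{-1}\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:beta}
With probability at least $1-T^{-2}$, the estimate of Section~\ref{sec:beta} satisfies $\max_{s\in\cA}|\hat\beta_s-\beta_s|\le12L\ell\,k^{-1/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $M<4h$, the claim follows from $R(T)\le T$. So assume $M\ge4h$, which gives $\bar m\ge M/(8h)$. A completed epoch $r$ lasts between $k_r$ and $4k_r$ timeslots. Hence at most $h$ epochs are started, and at most $m_0+2h\bar m\le M$ reports are requested.

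We first bound the loss from shrinking the catalog. Let $s'\in\cA_1$ be the portion kept from the group of $s^*$, so that $\beta_{s'}\ge\beta_{s^*}$. Let $D'$ be a fresh demand, and suppose that $s^*$ covers it but $s'$ does not. Then on some axis $D'$ is strictly larger than every initial report covered by $s^*$. On a given axis, at most one of the $m_0+1$ exchangeable demands is the strict maximum of those covered by $s^*$. Therefore
\[
\bE[\alpha_{s^*}\beta_{s^*}-\alpha_{s'}\beta_{s'}]\le\Pr(D'\le s^*,\ D'\not\le s')\le\frac{2}{m_0+1}.
\]
The initial timeslots and the restriction to $\cA_1$ thus cost at most $m_0+2T/(m_0+1)=O(\sqrt T+T/M)$.

With probability at least $1-2hT^{-2}$, the bounds of both lemmas hold in every completed epoch. The complementary event contributes $O(1)$ to the regret. On the good event, $|\hat\alpha_s\hat\beta_s-\alpha_s\beta_s|\le\epsilon_r$ on $\cA_r$. A best portion of $\cA_1$ is then never discarded, and every portion of $\cA_{r+1}$ is within $4\epsilon_r$ of it. Epoch $1$ lasts at most $8$ timeslots and epoch $r+1$ at most $8k_r$. So the regret of the epochs against this portion is at most
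\[
8+32\sum_{r:\,k_r\le T}k_r\epsilon_r
\le O(L\ell)\sum_{r:\,k_r\le T}\Bigl(\sqrt{k_r}+\frac{k_r^{3/4}}{\bar m^{1/4}}+\frac{k_r}{\bar m}+\iota k_r^{2/3}\Bigr).
\]
The sums are geometric, $hL\ell=O(\log^4T)$, and $\sqrt T\le T^{3/4}M^{-1/4}$. Consequently
\[
R(T)\le O(\log^4T)\,\bigl(T/M+T^{3/4}M^{-1/4}+\iota T^{2/3}\bigr).
\]
This proves the claim for a known channel. For an unknown channel, use $T^{3/4}M^{-1/4}=(T/M)^{1/4}(T^{2/3})^{3/4}\le T/M+T^{2/3}$.
\end{proof}

\begin{remark}[why so few reports suffice]
An empirical mean needs about $\epsilon^{-2}$ reports to reach accuracy $\epsilon$. Lemma~\ref{lem:alpha} needs only $\widetilde O(\epsilon^{-1})$ reports, together with $\widetilde O(\epsilon^{-3})$ bits. The first batch identifies the $O(L/\epsilon)$ boxes of mass above $\epsilon$. Dropping all other boxes would leave a misspecified linear model, in which the error can be amplified by the square root of the dimension \cite{lsw}. The second batch replaces this bias by a zero-mean error that is independent of the choices in \eqref{eq:design}, and the proof shows that such an error is not amplified.
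\end{remark}

\subsection{Regret Upper Bound without Reports}

On the full grid, large portions can replace reports as a way of locating the demand.

\begin{theorem}\label{thm:bandit}
For $n\ge2$, there is a 2/B/B policy on $\cG_n$ with regret $O(T^{3/4}\log^{1/4}n)$. The same bound holds for the expected regret against the best fixed portion on every deterministic sequence of demands and capacities.
\end{theorem}

The proof is in Appendix~\ref{app:bandit}. Running whichever of the two algorithms has the smaller guarantee gives the following.

\begin{corollary}
For all $n\ge T\ge T_0$ and $0\le M\le T$, both bounds of Theorem~\ref{thm:lower} are tight within a factor $O(\log^4T)$ that does not depend on $n$. Moreover, $R^*(T,0)=\Theta(\min\{T,T^{3/4}\log^{1/4}n\})$.
\end{corollary}

\section{Conclusion and Future Work}

On a fine grid of rectangular portions, the three feedback models compared by Wu et al.\ have three different minimax exponents: $1$ for 1/B, $3/4$ for 2/B/B, and $2/3$ for 2/F/B. The whole passage from $3/4$ to $2/3$ takes place between $T^{1/4}$ and $T^{1/3}$ pose reports. Beyond that point, further reports improve the exponent for a known channel but not for an unknown one. We leave open the exact logarithmic factors in Theorem~\ref{thm:upper}, and whether $T^{1/3}$ reports still suffice when the head motion and the channel are dependent.

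\begin{thebibliography}{99}
\bibitem{chen} J.~Chen, B.~Li, and R.~Srikant, ``Thompson-sampling-based wireless transmission for panoramic video streaming,'' in \emph{Proc. WiOpt}, 2020.
\bibitem{gupta} H.~Gupta, J.~Chen, B.~Li, and R.~Srikant, ``Online learning-based rate selection for wireless interactive panoramic scene delivery,'' in \emph{Proc. IEEE INFOCOM}, 2022.
\bibitem{wu} X.~Wu, J.~Steiger, B.~Li, and R.~Srikant, ``Hybrid feedback-guided optimal learning for wireless interactive panoramic scene delivery,'' arXiv:2602.07273, 2026.
\bibitem{label} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{seldin} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori, ``Prediction with limited advice and multiarmed bandits with paid observations,'' in \emph{Proc. ICML}, 2014.
\bibitem{clm1} M.~Castiglioni, A.~Lunghi, and A.~Marchesi, ``The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms,'' arXiv:2602.10868, 2026.
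\bibitem{clm2} M.~Castiglioni, A.~Lunghi, and A.~Marchesi, ``Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs,'' arXiv:2607.20258, 2026.
\bibitem{kl} R.~Kleinberg and T.~Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{Proc. FOCS}, 2003.
\bibitem{zuo} S.~Zuo, ``Online learning with ordered experts (via two-point feedback),'' arXiv:2611.07629, 2026.
\bibitem{smoothed} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi, ``Repeated bilateral trade against a smoothed adversary,'' in \emph{Proc. COLT}, 2023.
\bibitem{cjlz} H.~Chen, Y.~Jin, P.~Lu, and C.~Zhang, ``Tight regret bounds for fixed-price bilateral trade,'' arXiv:2504.04349, 2025.
\bibitem{vakili} S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.~Shiu, ``Optimal order simple regret for Gaussian process bandits,'' in \emph{Proc. NeurIPS}, 2021.
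\bibitem{li} Z.~Li and J.~Scarlett, ``Gaussian process bandit optimization with few batches,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{Proc. ICML}, 2020.
\bibitem{bubeck} S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol.~5, 2012.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $T$ exceeds a sufficiently large absolute constant and $n\ge T$. Fix a policy, and let $R$ be its worst-case regret.

\subsection{Preliminaries}

\emph{Moving the reports to the start.} We may assume that the policy receives $M$ independent samples of $D$ before timeslot $1$, and only the two bits afterwards. To simulate a requested report, use the next unused sample and compute that timeslot's coverage bit from it. Since $D(t)$ is independent of the past and of $C(t)$, the selected portions have the same law as before, so the regret is unchanged. The \emph{transcript} $\cH$ consists of the samples, the policy's random seed, and all selected portions and observed bits.

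\emph{Change of measure.} We use the chain rule for KL divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and
\begin{equation}\label{eq:kl}
d(p,q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2\qquad\text{for }q\in[1/4,3/4].
\end{equation}

\begin{lemma}\label{lem:test}
Consider a null instance, an alternative instance, and a set of portions. Suppose that the set is played at most $T/4$ times in expectation under the null, and that the KL divergence from the null transcript law to the alternative one is at most $1/8$. If every portion outside the set is at least $\Delta$ below optimal under the alternative, then $R\ge\Delta T/2$.
\end{lemma}
\begin{proof}
The total variation distance is at most $1/4$, so the set is played at most $T/2$ times in expectation under the alternative.
\end{proof}

\emph{A staircase of portions.} Let $o=(n,n)$, which every portion covers, and let $\infty$ denote a fixed demand that no portion covers. Call $s$ \emph{deliverable} if $|s|\le2n^2$. Put $J=\lfloor0.4n\rfloor$ and
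\[
v_j=(n+j,\,y_j),\qquad y_j=\lfloor2n^2/(n+j)\rfloor,\qquad j\in[J].
\]
These are deliverable portions of $\cG_n$. For $j<J$ we have $(n+j)(n+j+1)<2n^2$, and hence $y_j\ge y_{j+1}+1$. This has two consequences.
\begin{itemize}
\item[(S1)] For every $s$, the set $\{j:v_j\le s\}$ is an interval.
\item[(S2)] A deliverable portion covers at most one $v_j$. Indeed, $|v_j\vee v_{j+1}|\ge(n+j+1)(y_{j+1}+1)>2n^2$.
\end{itemize}
The next two subsections use the single channel $C\equiv2n^2$, so they apply to policies that know the channel. In both, $W$ is the number of timeslots in which an undeliverable portion is sent.

\subsection{Few Reports: $R=\Omega(\Psi)$ for $M\le T^{1/3}$}

Set
\[
K=\max\bigl\{24M,\lceil(T/\log n)^{1/4}\rceil\bigr\},\quad \epsilon=\frac1{2K},\quad Q=\Bigl\lfloor\frac{J}{2K}\Bigr\rfloor,\quad \tau=\Bigl\lceil\frac{K^2}{24}\Bigr\rceil .
\]
Since $K\le24T^{1/3}$ and $n\ge T$ is large,
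\begin{equation}\label{eq:params}
\tau\le T/2,\qquad KQ\ge n/6,\qquad T/\tau\le24\sqrt{T\log n}\le n^{-1/3}KQ .
\end{equation}

\emph{Step 1: the instances.} For $i\in[K]$ and $q\in[Q]$, let $j=(i-1)Q+q$ and define
\[
a_{i,q}=v_{2j},\qquad b_{i,q}=v_{2j-1}\vee v_{2j}.
\]
Thus \emph{block} $i$ uses $2Q$ consecutive points of the staircase. For $\mathbf q\in[Q]^K$, the demand law $P_{\mathbf q}$ puts mass $1/4$ on $o$, mass $1/4$ on $\infty$, and mass $\epsilon$ on each $b_{i,q_i}$. The law $P_{\mathbf q,i}$ is obtained from it by moving the atom $b_{i,q_i}$ to $a_{i,q_i}$. Under all these laws, every coverage probability lies in $[1/4,3/4]$.

By (S2), every deliverable portion has $\alpha_s=1/4$ under $P_{\mathbf q}$. The regret under $P_{\mathbf q}$ is therefore $\bE W/4$, and so $\bE W\le4R$.

Say that $s$ \emph{probes} $(i,q)$ if it covers $a_{i,q}$ but not $b_{i,q}$. In that case $2j$ is the left end of the interval in (S1), so each portion probes at most one pair. Let $H_{i,q}$ count the timeslots that probe $(i,q)$, and let $\cL=\{(i,q):H_{i,q}\ge\tau\}$. This list is a function of the transcript, and $|\cL|\le T/\tau$.

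\emph{Step 2: the transcript carries little information.} Draw $\mathbf U$ uniformly from $[Q]^K$ and run the policy on $P_{\mathbf U}$. Label each initial sample by $o$, by $\infty$, or by its block. The labels are independent of $\mathbf U$, and given its label a sample takes at most $Q$ values. The samples thus carry at most $M\log Q\le M\log n$ nats about $\mathbf U$.

Now condition on the past and on the selected portion $s$. If $s$ is deliverable, its coverage probability does not depend on $\mathbf U$. Otherwise, the interval in (S1) partially overlaps at most two blocks, so the coverage probability varies by at most $2\epsilon=1/K$ as $\mathbf U$ varies. By \eqref{eq:kl}, the bit then carries at most $6/K^2$ nats. The chain rule for mutual information gives
\begin{equation}\label{eq:info}
I(\mathbf U;\cH)\le M\log n+6\,\bE W/K^2\le M\log n+24R/K^2 .
\end{equation}

\emph{Step 3: some atom is rarely probed.} Let $F=\sum_i\id\{(i,U_i)\in\cL\}$ and $\lambda=\frac13\log n$. Write $\bE_\otimes$ for expectation when $\mathbf U$ and $\cH$ are drawn independently from their marginals, and let $\cL_i$ be the part of $\cL$ in block $i$. By \eqref{eq:params},
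\[
\bE_\otimes[e^{\lambda F}\mid\cH]\le\prod_{i=1}^K\bigl(1+n^{1/3}|\cL_i|/Q\bigr)\le\exp\bigl(n^{1/3}|\cL|/Q\bigr)\le e^K .
\]
The Donsker--Varadhan inequality states that $\lambda\bE F\le I(\mathbf U;\cH)+\log\bE_\otimes e^{\lambda F}$. With \eqref{eq:info}, it yields
\[
\bE F\le3M+\frac{72R}{K^2\log n}+\frac{3K}{\log n}.
\]
Suppose that $R\le K^3\log n/288$. Since $K\ge24M$ and $\log n\ge24$, we get $\bE F\le K/8+K/4+K/8=K/2$. Hence there are $\mathbf q$ and $i$ such that the event $\mathcal E=\{H_{i,q_i}\ge\tau\}$ has probability at most $1/2$ under $P_{\mathbf q}$.

\emph{Step 4: moving that atom goes unnoticed.} Pass from $P_{\mathbf q}$ to $P_{\mathbf q,i}$ in two stages. First change the law of the bits but not that of the initial samples. This affects only the probes of $(i,q_i)$, whose coverage probability rises by $\epsilon$. Stop the interaction when the $\tau$th such probe is selected, before its bit is seen, or at time $T$ if that comes first. The stopped transcript determines $\mathcal E$, and its two laws have KL divergence at most $6\epsilon^2(\tau-1)\le1/16$. So $\Pr(\mathcal E)$ changes by at most $1/\sqrt{32}$.

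Next change the law of the $M$ initial samples. This changes $\Pr(\mathcal E)$ by at most $M\epsilon\le1/48$. In total, $\Pr(\mathcal E)\le3/4$ under $P_{\mathbf q,i}$.

Under $P_{\mathbf q,i}$, the portion $a_{i,q_i}$ has mean reward $1/4+\epsilon$, while every portion that does not probe $(i,q_i)$ has mean reward at most $1/4$. Thus $R\ge\epsilon(T-\tau)/4\ge T/(16K)$. Allowing for the supposition in Step~3, we have shown that
\[
R\ge\min\Bigl\{\frac{K^3\log n}{288},\ \frac{T}{16K}\Bigr\}.
\]
Both terms are $\Omega(\Psi)$, because $(T/\log n)^{1/4}\le K\le24(M+1)+(T/\log n)^{1/4}$.

\subsection{Many Reports: $R=\Omega(T^{3/4}M^{-1/4})$ for $M>T^{1/3}$}

In this range $\sqrt{MT}\ge T^{3/4}M^{-1/4}$, so we may assume $R\le\sqrt{MT}$. Put $K=\lceil4\sqrt{T/M}\rceil$ and $\epsilon=(MT)^{-1/4}/32$. Then $4\le K\le5\sqrt{T/M}\le J$.

The null demand law puts mass $1/4$ on $o$, mass $1/2$ on $\infty$, and mass $1/(4K)$ on each of $v_1,\dots,v_K$. Each undeliverable portion loses at least $1/4$ under the null, so $\bE W\le4R$. Let $\mathcal S_i$ be the set of deliverable portions that cover $v_i$. These sets are disjoint by (S2), so some $\mathcal S_i$ with $i\in[K]$ is played at most $T/K$ times in expectation.

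The alternative moves mass $\epsilon$ from $\infty$ to $v_i$. Bounding KL by the $\chi^2$ divergence, each initial sample contributes at most $\epsilon^2(4K+4)\le5K\epsilon^2$. A bit contributes at most $6\epsilon^2$, and only when the portion is undeliverable or belongs to $\mathcal S_i$. The total divergence is at most
\[
\epsilon^2\,(5KM+6T/K+24R)\le51\,\epsilon^2\sqrt{MT}<1/8 .
\]
Under the alternative, every portion outside $\mathcal S_i$ is at least $\epsilon$ below optimal. Lemma~\ref{lem:test} gives $R\ge\epsilon T/2$.

\subsection{Unknown Channel: $R=\Omega(T^{2/3})$ for Every $M$}

Let $K=\lceil3T^{1/3}\rceil$. For $0\le i\le K$, put $e_i=(n+i,n)$ and $p_i=1/2+i/(2K)$. Support the demand on $e_0,\dots,e_K$, with $\alpha_{e_i}=p_i$. Under the null, support the capacity on $0,|e_0|,\dots,|e_K|$, with $\beta_{e_i}=1/(3p_i)\in[1/3,2/3]$. Every portion has the same coverage probability as some $e_i$ of no larger area, so every mean reward is at most $1/3$.

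For $i\in[K]$, let $\mathcal S_i$ now be the set of portions with area in $(|e_{i-1}|,|e_i|]$. Choose $i$ such that $\mathcal S_i$ is played at most $T/K\le T/4$ times in expectation under the null. The alternative moves the capacity atom at $|e_{i-1}|$ to $|e_i|$. This changes $\beta_s$ only on $\mathcal S_i$, where it rises from $1/(3p_i)$ to $1/(3p_{i-1})$, an increase of at most $2/(3K)$. The demand law is unchanged, so the divergence is at most $(T/K)\cdot6\cdot4/(9K^2)<1/8$. The mean reward of $e_i$ becomes $p_i/(3p_{i-1})\ge1/3+1/(6K)$. Lemma~\ref{lem:test} gives $R\ge T/(12K)$.

\subsection{Combining the Bounds}

If $M\le T^{1/3}$, then $T^{3/4}(M+1)^{-1/4}\le2\Psi$. If $M>T^{1/3}$, then $\Psi\le T/M\le T^{3/4}M^{-1/4}$. The first two constructions therefore prove the bound on $R^*_{\rm kn}$. Since $R^*\ge R^*_{\rm kn}$, the third construction completes the bound on $R^*$. \qed

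\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

We use the preliminaries of Appendix~\ref{app:lower}, with $C\equiv2n^2$ except in (ii). Put $t_0=\lfloor T/8\rfloor\le J/2$.

(i) Let $D\equiv v_j$, with $j$ uniform on $[J]$. By (S2), each portion is rewarded for at most one value of $j$. Fix the seed, and consider the first $t_0$ portions that the policy selects when all its feedback is zero. With probability at least $1/2$ none of them is rewarded, and then they are the portions actually selected. The average regret is at least $t_0/2$.

(ii) AdaPort selects the portion that maximizes its empirical coverage rate times a sample from $\mathrm{Beta}(1+\text{successful deliveries},1+\text{failed deliveries})$. Let $D\equiv o$ and $C\equiv n^2$, so that $o$ has reward one and every other portion has reward zero. For $t\ge2$, all empirical coverage rates equal one. The sample for $o$ is distributed as the maximum of at most $T$ independent uniform variables. At least $N-T$ other portions are still unplayed and have independent uniform samples. So $o$ is selected with conditional probability at most $T/N\le1/T$, and it is played at most twice in expectation.

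(iii) Let $\epsilon=1/(16\sqrt{M+1})$. In the instances $+$ and $-$, let $D=v_1$ with probability $1/2\pm\epsilon$, and $D=v_2$ otherwise. By \eqref{eq:kl}, the laws of the data used by the policy have divergence at most $24M\epsilon^2<1/8$. Let $N_1$ count the plays of deliverable portions that cover $v_1$. The two regrets sum to at least $2\epsilon(T-\bE_+N_1+\bE_-N_1)\ge3\epsilon T/2$.

(iv) Use the catalog $\{v_1,\dots,v_J\}$ and choose $j$ uniformly. Let $D=v_j$ with probability $\epsilon=1/(4(M+1))$, and $D=\infty$ otherwise. With probability at least $3/4$, independently of $j$, all initial samples equal $\infty$. Given this event, the argument for (i) shows that the first $t_0$ selections miss $v_j$ with probability at least $1/2$. The average regret is at least $3\epsilon t_0/8$. \qed

\section{Proofs of Lemmas~\ref{lem:alpha} and~\ref{lem:beta}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
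\emph{Step 1: the weights dominate the box masses.} If $\theta_B\le8\ell/m$, then $\theta_B\le w_B$. Otherwise, the multiplicative Chernoff bound gives $\Pr(2\bar\phi^{(1)}_B<\theta_B)\le e^{-m\theta_B/8}\le e^{-\ell}$. So with probability at least $1-400T^2e^{-\ell}$,
\begin{equation}\label{eq:dom}
\theta_B\le w_B\quad\text{for every box }B .
\end{equation}
Condition on a first batch that satisfies \eqref{eq:dom}. The portions $s^1,\dots,s^k$ and the matrices $V_j$ are now deterministic.

\emph{Step 2: the design has small variance.} Let $\sigma^2=\max_{s\in\cA}u_s^\top V_k^{-1}u_s$. Since $V_{j-1}\preceq V_k$, the choice \eqref{eq:design} gives
\[
\frac{\det V_j}{\det V_{j-1}}=1+u_{s^j}^\top V_{j-1}^{-1}u_{s^j}\ge1+\sigma^2 .
\]
Let $k_B=\sum_j(u_{s^j})_B$, so that $\sum_Bk_B\le Lk$ and $(V_k)_{BB}=m/w_B+k_B$. By Hadamard's inequality, $\det V_k$ is at most the product of these diagonal entries. Using also $\log(1+x+y)\le\sqrt x+y$, the Cauchy--Schwarz inequality, and $\sum_B\bar\phi^{(1)}_B=L$, we obtain
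\begin{align*}
k\log(1+\sigma^2)&\le\sum_B\log\Bigl(1+\frac{w_Bk_B}{m}\Bigr)\\
&\le\sum_B\Biggl(\sqrt{\frac{2\bar\phi^{(1)}_Bk_B}{m}}+\frac{8\ell k_B}{m^2}\Biggr)
\le L\sqrt{\frac{2k}{m}}+\frac{8L\ell k}{m^2}.
\end{align*}
Thus $\log(1+\sigma^2)\le\rho$, where $\rho=L\sqrt{2/(mk)}+8L\ell/m^2$. In particular, $\sigma^2\le2\rho$ whenever $\rho\le1$.

\emph{Step 3: concentration.} Fix $s\in\cA$ and put $z=V_k^{-1}u_s$. Then
\begin{equation}\label{eq:split}
m\sum_B\frac{z_B^2}{w_B}+\sum_{j=1}^k\langle z,u_{s^j}\rangle^2=z^\top V_kz\le\sigma^2 .
\end{equation}
Define $f(D)=\sum_B\phi_B(D)z_B/w_B$, and let $D_1,\dots,D_m$ be the second batch. By \eqref{eq:linear}, $V_k\theta=V_0\theta+\sum_j\alpha_{s^j}u_{s^j}$. The error of \eqref{eq:est} before clipping is therefore
\begin{equation}\label{eq:error}
\sum_{i=1}^m\bigl(f(D_i)-\bE f(D)\bigr)+\sum_{j=1}^k\langle z,u_{s^j}\rangle(x_j-\alpha_{s^j}).
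\end{equation}
By Hoeffding's inequality and \eqref{eq:split}, the second sum exceeds $\sigma\sqrt{\ell/2}$ in absolute value with probability at most $2e^{-\ell}$.

Each demand lies in $L$ boxes, so $f(D)^2\le L\sum_B\phi_B(D)z_B^2/w_B^2$. We combine this with \eqref{eq:split} twice, using \eqref{eq:dom} the first time and $w_B\ge8\ell/m$ the second time:
\[
m\,\bE f(D)^2\le L\sigma^2,\qquad \sup_Df(D)^2\le\frac{L\sigma^2}{8\ell}.
\]
By Bernstein's inequality, except with probability $2e^{-\ell}$, the first sum in \eqref{eq:error} is at most
\[
\sqrt{2L\sigma^2\ell}+\frac{4\ell}{3}\sqrt{\frac{L\sigma^2}{8\ell}}\le2\sigma\sqrt{L\ell}
\]
in absolute value.

Take a union bound over the at most $4T$ active portions. All errors are at most $3\sigma\sqrt{L\ell}$, except with total probability $(400T^2+16T)e^{-\ell}\le T^{-2}$. Clipping does not increase an error. If $\rho\le1$, the errors are thus at most $3\sqrt{2\rho L\ell}$. If $\rho>1$, the same bound holds because clipped errors are at most one. Finally, $3\sqrt{2\rho L\ell}\le12L\ell\,((mk)^{-1/4}+m^{-1})$.
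\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
If $\zeta>1$, the claimed bound exceeds one, so assume $\zeta\le1$. Draw in advance the outcomes that each portion would give if it were measured. By Hoeffding's inequality, all these measurements are within $\zeta$ of their means, except with probability $8Te^{-2\ell}\le T^{-2}$. Assume that they are.

The true rate then drops by more than $\zeta$ across any interval that is split. Intervals of the same depth have disjoint interiors and $\beta$ is nonincreasing along the list, so at most $1/\zeta$ of them are split. Splits occur at no more than $h$ depths. The procedure thus needs at most $(2+h/\zeta)\cdot2\ell/\zeta^2\le4h\ell/\zeta^3=k$ timeslots, and it is not stopped early.

Across an unsplit interval with an interior element, the true rate drops by at most $5\zeta$. Every error is therefore at most $6\zeta\le12L\ell\,k^{-1/3}$.
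\end{proof}

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

It suffices to treat a deterministic sequence of demands and capacities, since the stochastic bound follows by averaging. We may assume $\log N\le T$. Put $K=\lceil(T/\log N)^{1/4}\rceil+1$ and $\eta=\sqrt{\log N/(20K^2T)}$. The policy maintains the distribution $p_t(s)\propto\exp(-\eta\sum_{t'<t}\hat g_{t'}(s))$ on $\cG_n$, where the estimates $\hat g_t\ge0$ are defined below.

\emph{Cells.} On each axis, make the $1/K,2/K,\dots,K/K$ quantiles of the marginal of $p_t$ into singleton intervals, and divide the remaining coordinates into maximal intervals. This gives at most $2K$ intervals per axis, and each is a singleton or has marginal mass at most $1/K$. Their products form at most $4K^2$ cells. Let $\underline s$ be the smallest portion in the cell of $s$.

For an interval $I$ on one axis, let $I^-$ and $I^+$ be the portions whose coordinate on that axis is $\min I$ and $\max I$, respectively, and whose other coordinate is $2n$. Put $G_t(I)=X_{I^+}(t)-X_{I^-}(t)\in\{0,1\}$. On each axis at most one interval has $G_t(I)=1$, and that interval is not a singleton.

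\emph{Surrogate loss.} For $s$ in the cell $I_1\times I_2$, define
\begin{equation}\label{eq:sur}
g_t(s)=3-Z_{\underline s}(t)-G_t(I_1)-G_t(I_2)
=\bigl(1-Z_{\underline s}(t)\bigr)+\sum_{a=1}^2\Bigl[\bigl(1-X_{I_a^+}(t)\bigr)+X_{I_a^-}(t)\Bigr].
\end{equation}
If $Z_s(t)=1$, then $\underline s$ is delivered, and either it covers the demand or $G_t(I_a)=1$ for some $a$. Together with the bound on the interval masses, this gives
\begin{equation}\label{eq:sand}
g_t(s)\le3-Z_s(t),\qquad \langle p_t,g_t\rangle\ge3-\sum_sp_t(s)Z_{\underline s}(t)-\frac2K .
\end{equation}

\emph{Sampling.} In each timeslot the policy performs one experiment. With probability $1-1/K$, it draws a cell according to $p_t$ and sends the smallest portion of that cell. Otherwise it draws uniformly one of the at most $8K$ triples (axis, interval $I$, sign) and sends $I^-$ or $I^+$ accordingly. Its conditional expected reward is at least $\sum_sp_t(s)Z_{\underline s}(t)-1/K$. By \eqref{eq:sand}, its regret against any portion $s$ is at most
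\begin{equation}\label{eq:red}
\bE\sum_{t=1}^T\bigl(\langle p_t,g_t\rangle-g_t(s)\bigr)+\frac{3T}{K}.
\end{equation}

The right side of \eqref{eq:sur} is a sum of five terms in $\{0,1\}$, each revealed by a different experiment. If one of these five experiments is performed, let $\hat g_t(s)$ be its term divided by the probability of that experiment. Otherwise let $\hat g_t(s)=0$. This estimate is conditionally unbiased. Its conditional second moment is at most $2/p_t(I_1\times I_2)+32K^2$, so $\bE\langle p_t,\hat g_t^2\rangle\le40K^2$.

For nonnegative losses, exponential weights satisfies
\[
\sum_{t=1}^T\bigl(\langle p_t,\hat g_t\rangle-\hat g_t(s)\bigr)\le\frac{\log N}{\eta}+\frac\eta2\sum_{t=1}^T\langle p_t,\hat g_t^2\rangle
\]
(see the proof of \cite[Theorem~3.1]{bubeck}). Taking expectations, we find that \eqref{eq:red} is at most $9K\sqrt{T\log N}+3T/K=O(T^{3/4}\log^{1/4}n)$. \qed

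\end{document}
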